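# A Short Proof of the Central Limit Theorems for Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-validated risk of a stable learning algorithm is asymptotically normal, whatever the number of folds. This article gives a short proof of that result under the hypotheses of Lei (2025), for both the random and the deterministic centering. The proof expands the losses into orthogonal terms indexed by sets of observations, applies the Cauchy–Schwarz inequality within each set, and counts pairs of indices. It needs no covariance calculation, no martingale decomposition, and no Efron–Stein inequality. The same count gives a finite-sample bound with sharp constants.

## 1 Introduction

Cross-validation (CV) estimates predictive risk by averaging held-out losses. These losses are dependent, because an observation that is evaluated in one fold helps to fit the models for all the other folds. A normal approximation therefore has to show that the average is close to a sum of independent terms. Stability of the algorithm is the assumption that makes this possible.

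### 1.1 Normal Approximation Under Stability

Austern and Zhou (2020) and Bayle et al. (2020) derived central limit theorems (CLTs) for CV from stability. The monograph of Lei (2025) weakened the assumptions for the deterministic centering and shortened the proofs. Its central result, Theorem 4.7, centers the CV estimate at its expectation. The companion Theorem 4.3 centers it at the average risk of the fitted models.

Lei's argument has two stages. The first expands the square of the evaluation error and treats diagonal, same-fold, and cross-fold terms separately, using the Efron–Stein inequality and two auxiliary lemmas. The second linearizes the fitted risks by two nested martingale decompositions.

Here each stage becomes one line in the proof of Lemma 2.1. The two lines rest on the inequalities

$$
s\le 2(s-1)\qquad\text{and}\qquad 1\le \binom s2\qquad\text{for integers } s\ge2 .
$$

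The lemma does not refer to folds, symmetry, or identical distributions.

### 1.2 Outline

Section 2 proves both CLTs in full. Apart from elementary facts, it quotes only Lindeberg's theorem. Section 3, which the CLTs do not need, finds the sharp constants and recovers Lei's comparison of the two centerings. Each section closes with notes on earlier work. The monograph's variance estimators and high-dimensional extensions are not treated.

### 1.3 Notation

- $X_0,X_1,\dots$ are i.i.d. observations, $\mathcal D_m=(X_1,\dots,X_m)$, and $[n]=\{1,\dots,n\}$.
- $\|\cdot\|$ is the $L_2$ norm of a random variable, and $\rightsquigarrow$ is convergence in distribution.
- $E_i$ integrates out $X_i$ with the other variables held fixed, and $\Delta_i=I-E_i$.
- $\nabla_i h$ is $h$ minus its value after $X_i$ is replaced by an independent copy $X_i'$.

## 2 Central Limit Theorems by Counting Pairs

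### 2.1 Setup

Let $\hat f$ be an estimator that is symmetric in its training points. Write $\ell(x,\mathcal D)$ for the loss of $\hat f(\mathcal D)$ at $x$, and assume that $\ell(X_0,\mathcal D_m)$ is integrable. The risk is $R(\mathcal D)=E_0\,\ell(X_0,\mathcal D)$, and $\mu_m=\mathbb E R(\mathcal D_m)$.

Split $[n]$ into $K\ge2$ folds of equal size, where $K$ may depend on $n$ in any way. The training size $m=n-n/K$ satisfies $n/2\le m<n$. Let $T_i$ be the set of the $m$ indices outside the fold of $i$, and put

$$
L_i=\ell\big(X_i,(X_j)_{j\in T_i}\big),\qquad
\hat R=\frac1n\sum_{i=1}^n L_i,\qquad
\bar R=\frac1n\sum_{i=1}^n E_iL_i .
$$

Thus $\hat R$ is the CV estimate. Since $E_iL_i=R((X_j)_{j\in T_i})$, the random centering $\bar R$ is the average risk of the $K$ fitted models.

The effects of an observation as an evaluation point and as a training point are

$$
\bar\ell_m(x)=\mathbb E\,\ell(x,\mathcal D_m)-\mu_m,\qquad
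\bar g_m(x)=m\big\{\mathbb E[R(\mathcal D_m)\mid X_1=x]-\mu_m\big\}.
$$

Both have mean zero. Set $\varphi_m=\bar\ell_m+\bar g_m$, and define

$$
\sigma_m=\|\bar\ell_m(X_0)\|,\qquad \tau_m=\|\varphi_m(X_0)\|,
$$

$$
\epsilon_m=\|\nabla_1\ell(X_0,\mathcal D_m)\|,\qquad
\delta_m=\|\nabla_1\nabla_2R(\mathcal D_m)\|\qquad(m\ge2).
$$

### 2.2 Approximate Linearity

By Fubini's theorem, $E_1,\dots,E_n$ are commuting orthogonal projections on the square-integrable functions of $X_1,\dots,X_n$. Multiplying out $I=\prod_i(\Delta_i+E_i)$ gives Hoeffding's expansion

$$
h=\sum_{S\subseteq[n]}P_Sh,\qquad P_S=\prod_{i\in S}\Delta_i\prod_{i\notin S}E_i .
$$

The terms are orthogonal because $\Delta_iE_i=0$. For the same reason, $\Delta_i$ keeps exactly the terms with $i\in S$, and $E_i$ keeps exactly those with $i\notin S$. The terms of order zero and one are

$$
P_\emptyset h=\mathbb Eh,\qquad P_{\{j\}}h=\mathbb E[h\mid X_j]-\mathbb Eh .
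$$

The following lemma bounds all the remaining terms of a sum.

**Lemma 2.1 (Pair Counting).** *Let $h_1,\dots,h_n$ be square-integrable functions of independent variables $X_1,\dots,X_n$, and let $H=\sum_ih_i$. Then*

$$
\Big\|H-\mathbb EH-\sum_jP_{\{j\}}H\Big\|
\le\Big(2\sum_i\sum_{j\ne i}\|\Delta_j\Delta_ih_i\|^2\Big)^{1/2}
+\Big(n\sum_i\sum_{j<k}\|\Delta_j\Delta_kE_ih_i\|^2\Big)^{1/2}.
$$

*Proof.* The variable on the left is $U+V$, where

$$
U=\sum_{|S|\ge2}\ \sum_{i\in S}P_Sh_i,\qquad V=\sum_{|S|\ge2}\ \sum_{i\notin S}P_Sh_i .
$$

Use orthogonality in $S$, then Cauchy–Schwarz in $i$:

$$
\|U\|^2\le\sum_{|S|\ge2}|S|\sum_{i\in S}\|P_Sh_i\|^2\le2\sum_i\sum_{j\ne i}\|\Delta_j\Delta_ih_i\|^2, \tag{1}
$$

$$
\|V\|^2\le\sum_{|S|\ge2}n\sum_{i\notin S}\|P_Sh_i\|^2\le n\sum_i\sum_{j<k}\|\Delta_j\Delta_kE_ih_i\|^2. \tag{2}
$$

To check the last step of each line, expand its right side. In (1), a term $\|P_Sh_i\|^2$ with $i\in S$ occurs once for each $j\in S\setminus\{i\}$, so its coefficient is $2(|S|-1)\ge|S|$. In (2), a term with $i\notin S$ occurs once for each pair $j<k$ in $S$, so its coefficient is $n\binom{|S|}2\ge n$. The triangle inequality completes the proof. ∎

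For CV, the two sums in the lemma are controlled by the two stability coefficients.

**Proposition 2.2 (Approximate Linearity of CV).** *If $\ell(X_0,\mathcal D_m)$ is square integrable and $m\ge 2$, then*

$$
\Big\|\sqrt n(\hat R-\bar R)-\frac1{\sqrt n}\sum_{j=1}^n\bar\ell_m(X_j)\Big\|\le\sqrt{2m}\,\epsilon_m, \tag{3}
$$

$$
\Big\|\sqrt n(\hat R-\mu_m)-\frac1{\sqrt n}\sum_{j=1}^n\varphi_m(X_j)\Big\|\le\sqrt{2m}\,\epsilon_m+m^{3/2}\delta_m. \tag{4}
$$

*Proof.* For (4), take $h_i=L_i$ in Lemma 2.1, so that $H=n\hat R$ and $\mathbb EH=n\mu_m$. By the definitions, $P_{\{j\}}L_i$ equals $\bar\ell_m(X_j)$ for $i=j$, equals $\bar g_m(X_j)/m$ for each of the $m$ indices $i\in T_j$, and vanishes otherwise. Hence $P_{\{j\}}H=\varphi_m(X_j)$.

Averaging over the independent copies turns $\nabla_j$ into $\Delta_j$, and $\nabla_j\nabla_k$ into $\Delta_j\Delta_k$. Since $\Delta_i$ is a contraction, Jensen's inequality gives, for distinct $j,k\in T_i$,

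$$
\|\Delta_j\Delta_iL_i\|\le\|\Delta_jL_i\|\le\epsilon_m,\qquad
\|\Delta_j\Delta_kE_iL_i\|\le\delta_m .
$$

All other terms in the lemma vanish. Its right side is therefore at most $\sqrt{2nm}\,\epsilon_m+nm\,\delta_m/\sqrt2$. Divide by $\sqrt n$ and use $n\le2m$.

For (3), take $h_i=\Delta_iL_i$. Now $H=n(\hat R-\bar R)$, $\mathbb EH=0$, and $P_{\{j\}}H=P_{\{j\}}L_j=\bar\ell_m(X_j)$. The first sum in the lemma is unchanged, and the second is zero because $E_i\Delta_i=0$. ∎

### 2.3 CLT with Random and Deterministic Centering

Say that mean-zero functions $\psi_m$ satisfy the *Lindeberg condition* if $s_m=\|\psi_m(X_0)\|$ lies in $(0,\infty)$ and

$$
\lim_{m\to\infty}\mathbb E\left[\frac{\psi_m(X_0)^2}{s_m^2}\,\mathbf 1\big\{|\psi_m(X_0)|\ge t\,s_m\sqrt m\big\}\right]=0\qquad\text{for every }t>0 .
$$

Parts (a) and (b) below are Theorems 4.3 and 4.7 of Lei (2025).

**Theorem 2.3 (CLT for Cross-Validation).** *Let $K=K_n\ge2$ be any sequence of divisors of $n$, and let $m=n-n/K$.*

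*(a) If $\bar\ell_m$ satisfies the Lindeberg condition and $\epsilon_m=o(\sigma_mm^{-1/2})$, then*

$$
\frac{\sqrt n}{\sigma_m}(\hat R-\bar R)\rightsquigarrow N(0,1).
$$

*(b) If $\varphi_m$ satisfies the Lindeberg condition, $\epsilon_m=o(\tau_mm^{-1/2})$, and $\delta_m=o(\tau_mm^{-3/2})$, then*

$$
\frac{\sqrt n}{\tau_m}(\hat R-\mu_m)\rightsquigarrow N(0,1).
$$

*Proof.* We have $m\to\infty$, and the loss is square integrable for large $m$ by Remark 2.4 below. Put $Z_{n,j}=\bar\ell_m(X_j)/\sigma_m$ in case (a), and $Z_{n,j}=\varphi_m(X_j)/\tau_m$ in case (b). By (3) or (4), the statistic differs from $n^{-1/2}\sum_jZ_{n,j}$ by a term that tends to zero in $L_2$.

Lindeberg's theorem (Durrett, 2019, Section 3.4) says that $n^{-1/2}\sum_jZ_{n,j}\rightsquigarrow N(0,1)$ if each row is i.i.d. with mean zero and variance one, and $\mathbb E[Z_{n,1}^2\mathbf 1\{|Z_{n,1}|\ge t\sqrt n\}]\to0$ for all $t>0$. The last condition follows from the assumed one because $n\ge m$. ∎

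**Remark 2.4 (Square integrability is automatic).** Suppose $\epsilon_m<\infty$, and let $W=\ell(X_0,\mathcal D_m)-\mu_m-\bar\ell_m(X_0)$. Replacing the training points one at a time, then averaging over the copies, gives $\|W\|\le m\epsilon_m$. Hence $\bar g_m(X_1)=m\,\mathbb E[W\mid X_1]$ is also in $L_2$. Finiteness of either $\sigma_m$ or $\tau_m$ then puts $\bar\ell_m(X_0)$, and so the loss, in $L_2$.

### 2.4 Bibliographic Notes

Austern and Zhou (2020) treat both centerings by Stein's method, under additional hypotheses. Bayle et al. (2020) obtain the random centering from an approximate linearity bound. Lei (2025) follows that route and adds the martingale argument for the deterministic centering. His treatment of cross-fold terms rests on a covariance identity that goes back to Kumar et al. (2013). Line (1) replaces the three-case expansion, the Efron–Stein step, and Lei's Lemmas 4.17 and 4.18. Line (2) replaces both martingale decompositions.

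The tools used here are classical. The orthogonal expansion is due to Hoeffding (1948) and Efron and Stein (1981), and the projection method to Hájek (1968). The count in (2) is the usual one behind second-order Efron–Stein inequalities; see Bobkov, Götze and Sambale (2019). Line (1) is a discrete counterpart of the chaos-expansion bound for the divergence in Malliavin calculus (Nualart, 2006, Section 1.3). Decreusefond and Halconruy (2019) develop that calculus for independent variables.

The closest works are three recent papers that apply Hoeffding's expansion to CV.

- O'Connell and Speiser (2026) compute every component of the CV estimate and derive an exact variance identity. Their Theorem 1 contains the first-order term and the split into $i\in S$ and $i\notin S$ used above. They recover the Austern–Zhou limit with negligibility of the remainder as a hypothesis. They state that this hypothesis follows from suitable difference bounds, and from the Austern–Zhou conditions when $K$ is fixed. Those verifications are in their supplement, which I have not examined.
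- Pintelas (2026, Theorem 2) expresses the cross-fold covariance exactly, through variance shares, overlap probabilities, and swap correlations at each order. An estimate of the form (3) can be deduced from that identity.
- Du et al. (2026) combine the covariance identity with a count of interactions to find the worst-case variance inflation without stability.

The simplification here is to apply Cauchy–Schwarz to each component before any product of two losses is formed. The kernels, overlap counts, and correlations in the exact identities then never have to be computed, and one lemma covers both centerings for every $K$.

## 3 Some Consequences

### 3.1 Sharp Constants

The use of Jensen's inequality in Proposition 2.2 can be replaced by the identities

$$
\|\nabla_jh\|^2=2\|\Delta_jh\|^2,\qquad
\|\nabla_j\nabla_kh\|^2=4\|\Delta_j\Delta_kh\|^2\quad(j\ne k). \tag{5}
$$

Indeed, $\nabla_jh=\nabla_j\Delta_jh$ is a signed sum of two copies of $\Delta_jh$, and $\nabla_j\nabla_kh$ is a signed sum of four copies of $\Delta_j\Delta_kh$. Any two copies are orthogonal, since one of them is centered in a variable that the other does not contain.

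Let $\gamma_m=\|\nabla_1\{\ell(X_0,\mathcal D_m)-R(\mathcal D_m)\}\|$. By (5), $\gamma_m^2=2\|\Delta_1\Delta_0\ell(X_0,\mathcal D_m)\|^2\le\epsilon_m^2$.

**Proposition 3.1 (Sharp Form).** *The right sides of (3) and (4) may be replaced, respectively, by*

$$
\sqrt m\,\gamma_m\qquad\text{and}\qquad
\sqrt m\,\gamma_m+\sqrt{\frac{(n-2)m(m-1)}8}\;\delta_m .
$$

*The first bound is attained for every $K$. The second is attained for $K=n$, at all values of $\gamma_m$ and $\delta_m$.*

*Proof.* At most $n-2$ indices lie outside a set with $|S|\ge2$, so the factor $n$ in (2) may be replaced by $n-2$. By (5), the squared norms bounded in the proof of Proposition 2.2 equal $\gamma_m^2/2$ and $\delta_m^2/4$. There are $nm$ of the first kind and $n\binom m2$ of the second. This gives both bounds.

For equality, let the observations be uniform signs. For $a,b\ge0$, take

$$
\ell(x,\mathcal D_m)=ax\sum_{j\le m}X_j+b\sum_{j<k\le m}X_jX_k .
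$$

Then $\mu_m$, $\bar\ell_m$ and $\bar g_m$ vanish, while $\gamma_m=\sqrt2\,a$ and $\delta_m=2b$. The variable $n(\hat R-\bar R)$ is the sum of $2aX_iX_j$ over the $nm/2$ unordered pairs in different folds. These terms are orthogonal, so $\|\sqrt n(\hat R-\bar R)\|=\sqrt m\,\gamma_m$.

If $K=n$, then $m=n-1$ and $n\hat R=\{2a+(n-2)b\}\sum_{j<k\le n}X_jX_k$. Hence $\|\sqrt n\,\hat R\|=\{2a+(n-2)b\}\sqrt{m/2}$, which equals the second bound. ∎

In particular, for square-integrable losses, Theorem 2.3 holds with the smaller coefficient $\gamma_m$ in place of $\epsilon_m$.

### 3.2 Comparing the Two Centerings

The first-order risk stability $\rho_m=\|\nabla_1R(\mathcal D_m)\|$ links the two parts of Theorem 2.3.

**Corollary 3.2.** *Let the loss be square integrable.*

*(a) If $\sigma_m>0$ and $m\rho_m=o(\sigma_m)$, then $\tau_m/\sigma_m\to1$, and Theorem 2.3(a) also holds with $\mu_m$ in place of $\bar R$.*

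*(b) If $\sigma_m=O(\tau_m)$ and $\sqrt m\,\delta_m=o(\rho_m)$, then $\delta_m=o(\tau_mm^{-3/2})$, as Theorem 2.3(b) requires.*

*Proof.* Write $R=R(\mathcal D_m)$. By (5), $\rho_m^2/2=\sum_{S\ni1}\|P_SR\|^2$. The term $S=\{1\}$ equals $\|\bar g_m(X_1)\|^2/m^2$. The other terms total at most $\sum_{j=2}^m\|\Delta_1\Delta_jR\|^2\le m\delta_m^2/4$. Thus

$$
\|\bar g_m(X_1)\|^2\le\tfrac12m^2\rho_m^2\le\|\bar g_m(X_1)\|^2+\tfrac14m^3\delta_m^2. \tag{6}
$$

In case (a), (6) gives $|\tau_m-\sigma_m|\le\|\bar g_m(X_1)\|=o(\sigma_m)$. Also,

$$
\|R-\mu_m\|^2=\sum_{S\ne\emptyset}\|P_SR\|^2\le\sum_{j=1}^m\|\Delta_jR\|^2=\tfrac12 m\rho_m^2 .
$$

Since $\bar R$ is an average of copies of $R$, it follows that $\sqrt n\,\|\bar R-\mu_m\|\le m\rho_m=o(\sigma_m)$.

In case (b), the last term of (6) is $o(m^2\rho_m^2)$, so $m\rho_m=O(\|\bar g_m(X_1)\|)$. Moreover, $\|\bar g_m(X_1)\|\le\sigma_m+\tau_m=O(\tau_m)$. Therefore $m^{3/2}\delta_m=o(m\rho_m)=o(\tau_m)$. ∎

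### 3.3 Bibliographic Notes

The quantity $\gamma_m^2$ is the loss stability of Kumar et al. (2013). Bayle et al. (2020, Theorem 2) bound the square of the left side of (3) by $\frac32m\gamma_m^2$, also for asymmetric algorithms. The constant $1$ in the first bound of Proposition 3.1 can alternatively be extracted from the identity of Pintelas (2026), who also uses sums of products of signs as extremal examples. Corollary 3.2 and Theorem 2.3 together give Proposition 4.11 of Lei (2025).

## References

Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems* 33. arXiv:2007.12671.

Bobkov, S. G., Götze, F. and Sambale, H. (2019). Higher order concentration of measure. *Communications in Contemporary Mathematics* 21. arXiv:1709.06838.

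Decreusefond, L. and Halconruy, H. (2019). Malliavin and Dirichlet structures for independent random variables. *Stochastic Processes and their Applications* 129. arXiv:1707.07915.

Du, H., Liu, Z., Li, X. and Guo, B. (2026). How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

Durrett, R. (2019). *Probability: Theory and Examples*, 5th edition. Cambridge University Press.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics* 39, 325–346.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Kumar, R., Lokshtanov, D., Vassilvitskii, S. and Vattani, A. (2013). Near-optimal bounds for cross-validation via loss stability. *Proceedings of Machine Learning Research* 28(1), 27–35.

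Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd edition. Springer.

O'Connell, N. S. and Speiser, J. L. (2026). A theory of cross-validation variance. arXiv:2611.14463.

Pintelas, E. (2026). The variance of cross-validation in the proportional regime: Exact laws and critical learners. arXiv:2612.41595.
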